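# The Price of a Prescribed Covertness Level in Distributed Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports to a decision center over a discrete memoryless channel (DMC). The Kullback–Leibler divergence seen by a warden may not exceed $\delta_n$, either under the null hypothesis or under both hypotheses. Adamou and Wigger found the Stein-exponent when $\delta_n$ may vanish arbitrarily slowly. We determine what a prescribed speed costs. We assume finite sources with a positive alternative pmf and positive null marginals, the standard channel conditions of covert communication, and a secret key of unrestricted length.

For exponentially small $\delta_n$, we give a single-letter formula for the Stein-exponent. For subexponentially vanishing $\delta_n$ and fully-connected DMCs of positive capacity, the optimal negative log-probability of Type-II error loses a term $\kappa\sqrt{n\log(1/\delta_n)}$ whenever the sources limit the exponent. We find $\kappa$ in closed form. It is attained by alarms whose weight grows with the atypicality of the observation, and it is governed by the Ingster–Donoho–Jin detection boundary. For partially-connected DMCs there is a threshold at $\delta_n\asymp1/n$. Above it, the speed at which $\delta_n$ vanishes has no effect at second order. Below it, covertness under both hypotheses can reduce the Stein-exponent itself.

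## I. Introduction

A sensor observes $U^n$ and a decision center observes $V^n$. The pairs $(U_i,V_i)$ are i.i.d. with a law that depends on a hypothesis $\mathcal H\in\{0,1\}$. The decision center guesses $\mathcal H$ from $V^n$ and from the sensor's transmission. Its Type-I error probability $\alpha_n$ may be at most $\epsilon$, and the best exponential decay rate of its Type-II error probability $\beta_n$ is the Stein-exponent [1], [2].

Shalaby and Papamarcou [3] determined this exponent, denoted $E_1$, for a noiseless link of zero rate. Bounhar, Sarkiss and Wigger treated DMCs under sublinear cost constraints [4] and introduced the covert version of the problem [5]. There, the divergence between a warden's output law and the law produced by silence has to vanish. Adamou and Wigger [6] solved that version. On partially-connected DMCs the exponent is $E_1$. On fully-connected DMCs it is $\min\{E_1,E_2\}$ under covertness for $\mathcal H=0$, and $\min\{E_1,E_2,E_3\}$ under covertness for both hypotheses. These quantities are recalled in Section III. None of them involves the warden's channel.

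We ask what happens when the covertness level $\delta_n$ is prescribed. Divergences add over independent sessions with fresh keys, so a sensor that must stay hidden for $N$ sessions needs a level of order $1/N$ in each. Several schemes of [6] have exponentially small divergence, but the guaranteed decay rate tends to zero as they approach the optimal exponent. The converses of [6] do not distinguish between levels.

Theorem 1 gives the exact trade-off between the Stein-exponent and the decay rates of the warden's divergences. Theorems 2 and 3 treat subexponential levels. They show that the two channel classes can differ at second order even when their Stein-exponents agree, and that the warden's channel can enter the second-order term. On fully-connected channels, our schemes replace the on–off alarm of [4], [6] by a *graded* alarm: the rarer the observation, the more nonzero symbols the sensor sends.

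Several ingredients come from earlier work. Alarms on atypical observations, and the use of an output that some input cannot produce, are from [4], [6]. Sparse signaling with a key is from [7], [8]. Watanabe [9] introduced the projected log-likelihood ratio used below, and obtained the second-order term for type-based schemes over noiseless links. Our warden faces a sparse mixture, as studied by Ingster [10], Donoho and Jin [11], and Cai and Wu [12]. The difference is that the sensor designs the mixture. Lemma 3 is an entropic form of reverse hypercontractivity [13], a tool applied to second-order converses in [14].

***Notation:*** Logarithms are natural, $[a]^+=\max\{a,0\}$, $w_{\rm H}$ is the Hamming weight, and $\Phi$ is the standard normal distribution function. Types and typical sets $\mathcal T^{(n)}_\mu$ are as in [15]. We write $\Pr_H$ and $\mathbb E_H$ for probability and expectation under $\mathcal H=H$. Asymptotic estimates are meant for all sufficiently large $n$.

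## II. Problem Setup

All alphabets are finite. The pairs $(U_i,V_i)$ have pmf $P_{UV}$ under $\mathcal H=0$ and $Q_{UV}$ under $\mathcal H=1$. We assume that $Q_{UV}$, $P_U$ and $P_V$ are strictly positive, and we fix $\epsilon\in(0,1)$. Put $R_0\triangleq P_U$ and $R_1\triangleq Q_U$.

The terminals share a key $S$, independent of the sources and uniform on a finite set of any size. The sensor sends $X^n=f^{(n)}(U^n,S)$ over a DMC $\Gamma_{YZ|X}$. The decision center declares $\hat{\mathcal H}=g^{(n)}(V^n,Y^n,S)$, and the warden observes $Z^n$. Write $\Gamma_{Y|x}$ and $\Gamma_{Z|x}$ for the output pmfs of input $x$, and define
$$\alpha_n\triangleq{\Pr}_0[\hat{\mathcal H}=1],\qquad \beta_n\triangleq{\Pr}_1[\hat{\mathcal H}=0],\qquad d_{n,H}\triangleq D\big(P_{Z^n|\mathcal H=H}\,\big\|\,\Gamma_{Z|0}^{\otimes n}\big).$$

We make the channel assumptions of [6]. After unused outputs are deleted, they say that $\Gamma_{Y|0}$ and $\Gamma_{Z|0}$ are strictly positive and that
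$$\Gamma_{Z|0}\notin\operatorname{conv}\{\Gamma_{Z|x}:x\ne0\}.\tag{1}$$
The channel is *partially-connected* if $\Gamma_{Y|\hat x}(y^*)=0$ for some $\hat x$ and $y^*$, and *fully-connected* otherwise.

**Definition 1.** For $\tau_0>0$ and $\tau_1\ge0$, let $\theta^*(\tau_0,\tau_1)$ be the supremum of $\varliminf-\frac1n\log\beta_n$ over sequences of schemes with
$$\varlimsup\alpha_n\le\epsilon,\qquad \varliminf-\tfrac1n\log d_{n,H}\ge\tau_H,\quad H\in\{0,1\}.$$

Since $d_{n,1}=O(n)$ for every scheme, the choice $\tau_1=0$ imposes covertness under $\mathcal H=0$ only.

**Definition 2.** Let $\mathcal C$ be $\{0\}$ or $\{0,1\}$. Then $\beta_n^*(\delta)$ is the infimum of $\beta_n$ over schemes with $\alpha_n\le\epsilon$ and $d_{n,H}\le\delta$ for all $H\in\mathcal C$.

If $P_U=Q_U$, the two covertness constraints coincide, and we take $\mathcal C=\{0\}$.

## III. Results

Define the *strength* of an input by $\ell(x)\triangleq D(\Gamma_{Y|0}\|\Gamma_{Y|x})\in[0,\infty]$. Put $\ell(x^n)=\sum_i\ell(x_i)$ and $\ell_{\max}=\max_x\ell(x)$. For an input pmf $\psi$, put $\ell(\psi)=\sum_x\psi(x)\ell(x)$.

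For a pmf $\pi$ on $\mathcal U$, define the continuous function
$$G(\pi)\triangleq\min\{D(F\|Q_{UV}):F_U=\pi,\ F_V=P_V\}.$$
Its minimum is $D(P_V\|Q_V)$, attained at $T_U\triangleq\sum_vP_V(v)Q_{U|V}(\cdot|v)$. The exponents of [6] are
$$E_1=G(P_U),\qquad E_2=G(T_U)+\ell_{\max},\qquad E_3=G(Q_U).$$

For $r\ge0$, define
$$J(r,\psi)\triangleq\min_W\Big\{r+D(W\|\Gamma_{Z|X}|\psi)+\big[r+D(W\|\Gamma_{Z|X}|\psi)-D(\psi W\|\Gamma_{Z|0})\big]^+\Big\}.\tag{2}$$
The minimum is over channels with $W(\cdot|x)\ll\Gamma_{Z|x}$, and $\psi W$ is the output pmf. The function $J$ is continuous and satisfies $r\le J(r,\psi)\le2r$.

**Theorem 1 (Exponential Covertness).** *Let $\tau_0>0$ and $\tau_1\ge0$.*

*1) If the channel is fully-connected, then*
$$\theta^*(\tau_0,\tau_1)=\inf_\pi\{G(\pi)+\ell^*(\pi)\},\tag{3}$$
*where, with $\max\emptyset=0$,*
$$\ell^*(\pi)\triangleq\max\big\{\ell(\psi):J\big(D(\pi\|R_H),\psi\big)\ge\tau_H\text{ for }H=0,1\big\}.$$

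*2) If the channel is partially-connected, then*
$$\theta^*(\tau_0,\tau_1)=\inf\{G(\pi):2D(\pi\|R_H)<\tau_H\text{ for some }H\}.\tag{4}$$

**Remark 1.** As the positive $\tau_H$ tend to zero, (3) tends to the corresponding exponent of [6]. When both are positive, (4) tends to $\min\{E_1,E_3\}$, whereas the exponent in [6] is $E_1$. Theorem 3 locates this jump.

The subexponential regime requires some more notation. For a positive $\pi$, the minimizer in $G(\pi)$ has the form $F_\pi(u,v)=Q_{UV}(u,v)e^{A_\pi(u)+B_\pi(v)}$ with finite $A_\pi$ and $B_\pi$ [16]. Let
$$\sigma_\pi^2\triangleq\operatorname{Var}_\pi A_\pi(U),\qquad \bar\sigma_\pi^2\triangleq\operatorname{Var}_{P_V}B_\pi(V).$$
A subscript $H$ stands for $\pi=R_H$. In particular, $G_0=E_1$ and $G_1=E_3$. For a fully-connected channel, define
$$K\triangleq\max_{\psi:\,\psi(0)=0}\frac{\sqrt2\,\ell(\psi)}{\sqrt{\chi^2(\psi\Gamma_{Z|X}\|\Gamma_{Z|0})}},\qquad \kappa_H\triangleq\max\Big\{\sigma_H,\ \sqrt{2\sigma_H^2+K^2}-K\Big\}.\tag{5}$$
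By (1), $K$ is finite. Let $\psi^*$ attain it.

**Theorem 2 (Fully-Connected Channels).** *Let the channel be fully-connected with $\ell_{\max}>0$. Let $\lambda=\log(1/\delta_n)$ satisfy $\lambda\to\infty$ and $\lambda=o(n)$. Then*
$$-\log\beta_n^*(\delta_n)=\min\Big\{nE_2,\ \min_{H\in\mathcal C}\big(nG_H-\kappa_H\sqrt{n\lambda}\big)\Big\}+O(\sqrt n+\lambda).\tag{6}$$
*If some $G_H$ with $H\in\mathcal C$ is strictly smaller than the other exponents in (6), then*
$$-\log\beta_n^*(\delta_n)=nG_H-\kappa_H\sqrt{n\lambda}+\bar\sigma_H\sqrt n\,\Phi^{-1}(\epsilon)+o(\sqrt n)+O(\lambda).\tag{7}$$

**Theorem 3 (Partially-Connected Channels).** *Let the channel be partially-connected.*

*1) If $\delta_n\to0$ and $n\delta_n\to\infty$, then for either choice of $\mathcal C$,*
$$-\log\beta_n^*(\delta_n)=nE_1+\hat\sigma\sqrt n\,\Phi^{-1}(\epsilon)+o(\sqrt n),\tag{8}$$
*where $\hat\sigma^2\triangleq\operatorname{Var}_{P_{UV}}[A_0(U)+B_0(V)]$.*

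*2) Let $\lambda=\log\frac1{n\delta_n}$ satisfy $\lambda\to\infty$ and $\lambda=o(n)$. Then both conclusions of Theorem 2 hold for this $\lambda$, with $E_2=\infty$ and with $\sigma_H$ in place of $\kappa_H$.*

Section IV contains the achievability proofs of the three theorems, and Section V the converses.

**Remark 2.** We have $\sigma_H=0$ exactly when $R_H=T_U$. Suppose that $\mathcal C=\{0\}$ and $D(P_V\|Q_V)<E_1<E_2$, so that both channel classes have exponent $E_1$. On a fully-connected channel, every covert sequence of schemes with $\alpha_n\le\epsilon$ then satisfies $(-\log\beta_n-nE_1)/\sqrt n\to-\infty$. A partially-connected channel attains (8), which is Watanabe's noiseless expression [9].

**Remark 3.** The second branch of $\kappa_H$, which depends on the warden's channel, is the larger one exactly when $\sigma_H>2K$. Both branches come from the function
$$h(a,c)\triangleq\max_{1\le\zeta\le2}\{\zeta a^2-\zeta(\zeta-1)c^2\},\qquad a,c\ge0.$$
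Its level curve $h=1$ is $c^2=a^2-\frac12$ for $\frac12\le a^2\le\frac34$, and $c=1-\sqrt{1-a^2}$ for $\frac34\le a^2<1$. This is the detection boundary of [10], [11]. In our problem, $e^{-a^2\lambda}$ is the probability of an alarm and $Kc\sqrt{n\lambda}$ is its strength.

**Example 1.** Take $\mathcal C=\{0\}$ and the sources of [6, Example 1], with rows indexed by $u$:
$$P_{UV}=\begin{pmatrix}.40&.10\\.20&.30\end{pmatrix},\quad Q_{UV}=\begin{pmatrix}.15&.25\\.35&.25\end{pmatrix},\quad\text{so that}\quad F_0=\begin{pmatrix}.25&.25\\.35&.15\end{pmatrix}.$$
Then $E_1\approx0.0511$, $\sigma_0\approx0.255$ and $\bar\sigma_0\approx0.250$. Let $\Gamma_{Y|X}$ and $\Gamma_{Z|X}$ be binary symmetric with crossover probabilities $p$ and $0.38$. For $p=0.40$ we get $K\approx0.232$ and $\kappa_0=\sigma_0$. For $p=0.43$ we get $K\approx0.113$ and $\kappa_0\approx0.266$, on the second branch. In both cases $E_1<E_2$, so (7) applies.

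## IV. Proof of Achievability Results

### A. A Common Scheme

For a positive $\pi$, define the *deficits*
$$\Delta_\pi\triangleq\sum_i\big(\mathbb E_\pi A_\pi-A_\pi(U_i)\big),\qquad\bar\Delta_\pi\triangleq\sum_i\big(\mathbb E_{P_V}B_\pi-B_\pi(V_i)\big).$$
Then $\log(F_\pi^{\otimes n}/Q_{UV}^{\otimes n})=nG(\pi)-\Delta_\pi-\bar\Delta_\pi$, and Markov's inequality gives
$${\Pr}_1[\Delta_\pi+\bar\Delta_\pi\le b]\le e^{-nG(\pi)+b}.\tag{9}$$

Partition $\mathcal U^n$ into a silent cell $\mathcal U_0$ and alarm cells $\mathcal U_j$. The key specifies independent random words $X^n(j)$, one for each alarm cell. A finite uniform key realizes any rational law for these words. For each $n$, rational approximation changes $\alpha_n$, $\beta_n$ and $d_{n,H}$ by arbitrarily little, so we ignore it. Fix thresholds $t_j\le\infty$ and a set $\mathcal D\subseteq\mathcal V^n$.

*Sensor:* It sends $X^n(j)$ if $U^n\in\mathcal U_j$, and $0^n$ if $U^n\in\mathcal U_0$.

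*Decision Center:* It declares $\hat{\mathcal H}=0$ exactly when $V^n\in\mathcal D$ and, for every alarm cell $j$,
$$\imath_j\triangleq\log\frac{\Gamma_{Y|0}^{\otimes n}(Y^n)}{\Gamma_{Y|X}^{\otimes n}(Y^n|X^n(j))}\ge t_j .$$

When $X^n(j)$ is sent, $e^{\imath_j}$ has conditional mean at most one. Therefore
$$\beta_n\le Q_{UV}^{\otimes n}(\mathcal U_0\times\mathcal D)+\sum_je^{-t_j}Q_{UV}^{\otimes n}(\mathcal U_j\times\mathcal D).\tag{10}$$
Let $\epsilon_j$ be the probability of $\imath_j<t_j$ when $Y^n\sim\Gamma_{Y|0}^{\otimes n}$ is independent of the key. Then
$$\alpha_n\le{\Pr}_0[U^n\notin\mathcal U_0]+{\Pr}_0[V^n\notin\mathcal D]+\sum_j\epsilon_j.\tag{11}$$
Let $\rho_j=R_H^{\otimes n}(\mathcal U_j)$. Let $L_j$ be the density, relative to $\Gamma_{Z|0}^{\otimes n}$, of the warden's output when $X^n(j)$ is sent. With $\varphi(t)=t\log t-t+1$,
$$d_{n,H}=\mathbb E\,\varphi\Big(1+\sum_j\rho_j(L_j-1)\Big).\tag{12}$$
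Expectations involving the $L_j$ are always under $\Gamma_{Z|0}^{\otimes n}$.

On a partially-connected channel we use *pulses*. A pulse has i.i.d. letters, equal to $\hat x$ with probability $k/n$ and to $0$ otherwise, where $k$ is a large constant. Its threshold is $t_j=\infty$, which is met whenever $y^*$ appears at a position of $\hat x$. With $\gamma_0=\Gamma_{Y|0}(y^*)$,
$$\epsilon_j\le e^{-\gamma_0k},\qquad \mathbb E(L_j-1)^2=\big(1+O(n^{-2})\big)^n-1=O(1/n).\tag{13}$$
Since $\varphi(t)\le(t-1)^2$, a single alarm cell of probability $\rho$ that uses a pulse gives $d_{n,H}=O(\rho^2/n)$.

For Theorems 2 and 3 we fix a small $\eta>0$. Where $\lambda$ is defined, we set
$$e_n\triangleq\log\lambda+\lambda^{3/2}/\sqrt n,\qquad m_n\triangleq\eta\sqrt n+C_1\lambda.$$
For any constant $C$, a large enough $C_1$, independent of $\eta$, ensures
$$m_n\sqrt{\lambda/n}-Ce_n\to\infty.\tag{14}$$
The constants in the terms $O(e_n)$ below depend on neither $\eta$ nor $C_1$.

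### B. Achievability of Theorem 1

Take $\mathcal D=\mathcal T^{(n)}_{n^{-1/3}}(P_V)$. By the method of types, the probability under $\mathcal H=1$ that $U^n$ has type $\pi$ and $V^n\in\mathcal D$ is at most $e^{-nG(\pi)+o(n)}$, uniformly in $\pi$.

For (4), form one alarm cell from all types with $2D(\pi\|R_H)\ge\tau_H$ for both $H$. Use a pulse with $e^{-\gamma_0k}<\epsilon$. Under hypothesis $H$, the cell has probability at most $e^{-n\tau_H/2+o(n)}$. The claim follows from (10)–(13).

*1) Coding scheme for (3):* Each type $\pi$ for which the set defining $\ell^*(\pi)$ is nonempty forms an alarm cell. Its word is uniform on the class of a type $\psi_\pi$ within $O(1/n)$ of a maximizer. Its threshold is $t_\pi=n\ell(\psi_\pi)-n^{2/3}$. All other types are silent.

*2) Analysis of error probabilities:* Since $J\le2r$, alarm types satisfy $2D(\pi\|R_H)\ge\tau_H$. Their total probability $\rho$ under hypothesis $H$ is thus at most $e^{-n\tau_H/2+o(n)}$. Hoeffding's inequality and (11) give $\alpha_n\to0$, and (10) gives the exponent (3).

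*3) Analysis of the covertness constraint:* Let $\Upsilon(t)=\min\{t,t^2\}$. For $0\le t\le e^{O(n)}$ we have $\varphi(t)\le O(n)\Upsilon(|t-1|)$. Moreover, $\Upsilon$ of a sum of $N$ nonnegative terms is at most $N^2$ times the sum of their $\Upsilon$-values. So (12) yields
$$d_{n,H}\le n^{O(1)}\Big(\rho^2+\sum_\pi\mathbb E\,\Upsilon(\rho_\pi L_\pi)\Big).$$

The density $L_\pi$ is constant on output type classes. The class of type $\omega$ therefore contributes $\min\{\mathsf p,\mathsf p^2/\mathsf q\}$ to the expectation. Here $\mathsf q\ge n^{-O(1)}e^{-nD(\omega\|\Gamma_{Z|0})}$ is its probability under silence, and
$$\mathsf p\le n^{O(1)}\max_{W:\,\psi_\pi W=\omega}e^{-n[D(\pi\|R_H)+D(W\|\Gamma_{Z|X}|\psi_\pi)]}$$
is the mass it receives from alarm $\pi$. By (2) and the uniform continuity of $J$, each contribution is at most $e^{-n\tau_H+o(n)}$. The same bound follows for $d_{n,H}$. ∎

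### C. Achievability of Theorem 2

We need the following inequality, proved in Appendix A.

**Lemma 1.** *For all $a,c\ge0$, we have $\sqrt2\,\sigma_Ha-Kc\le\kappa_H\sqrt{h(a,c)}$.*

*1) Coding scheme:* Fix a small $\mu>0$ such that the sets $\mathcal T_H\triangleq\mathcal T^{(n)}_\mu(R_H)$, $H\in\mathcal C$, are disjoint. The sequences outside them form one cell. Its word repeats an input of strength $\ell_{\max}$, and its threshold is $n\ell_{\max}-b_2$.

Put $\Theta_H=\kappa_H\sqrt{n\lambda}+m_n$ and $t_j=j\eta\sqrt n$. A sequence in $\mathcal T_H$ is silent if $\Delta_H\le\Theta_H+t_1$. For $j\ge1$, it belongs to cell $(H,j)$ if
$$\Theta_H+t_j<\Delta_H\le\Theta_H+t_{j+1}.$$
This cell has threshold $t_j$. The letters of its word are i.i.d., drawn from $\psi^*$ with probability $p_j$ and equal to $0$ otherwise, where
$$np_j\,\ell(\psi^*)=t_j+\sqrt{t_j}\,\log n.$$
Empty cells are discarded. The remaining $O(\sqrt n)$ cells have $t_j=O(\mu n)$, so $p_j\le1$ for small $\mu$. Finally, let
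$$\mathcal D=\{\bar\Delta_H\le b_H\text{ for all }H\in\mathcal C,\ \ \bar\Delta_{T_U}\le b_2\}.$$

*2) Analysis of error probabilities:* Since $\Delta_{T_U}=0$, bounds (9) and (10) give
$$\beta_n\le e^{-nE_2+2b_2}+n\sum_{H\in\mathcal C}e^{-nG_H+\Theta_H+\eta\sqrt n+b_H}.\tag{15}$$

Under $\mathcal H=0$ the sensor is silent with probability tending to one. Under silence, the statistic of cell $(H,j)$ is a sum of bounded i.i.d. terms with total mean $t_j+\sqrt{t_j}\log n$ and total variance $O(t_j)$. Bernstein's inequality gives $\epsilon_j\le e^{-\Omega(\log^2n)}$, so these cells contribute $o(1)$ to (11).

For (6), let $b_2$ and all $b_H$ equal a large multiple of $\sqrt n$. Chebyshev's inequality then gives $\alpha_n\le\epsilon/2$.

For (7), give the dominant hypothesis the value $b_H=-\bar\sigma_H\sqrt n\,\Phi^{-1}(\epsilon-\eta)$, and set the other $b$'s to $n^{2/3}$. The central limit theorem gives $\varlimsup\alpha_n\le\epsilon-\eta$. As $\eta$ is arbitrary, (15) yields both lower bounds.

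*3) Analysis of the covertness constraint:* Fix $H\in\mathcal C$ and drop it from the notation. If $\sigma=0$, then $\mathcal T_H$ contains no alarm cell, and convexity gives $d_{n,H}\le O(n)e^{-\Omega(n)}=o(e^{-\lambda})$. So assume $\sigma>0$, and define
$$a_j\triangleq\frac{\Theta+t_j}{\sigma\sqrt{2n}},\qquad c_j\triangleq\frac{t_j+\sqrt{t_j}\log n}{K\sqrt n}.$$
Then $a_j^2\ge\lambda/2$, $c_j=O(a_j)$, and $2c_j^2=np_j^2\,\chi^2(\psi^*\Gamma_{Z|X}\|\Gamma_{Z|0})$. Since $a_j=O(\mu\sqrt n)$, Bernstein's inequality gives, for small $\mu$,
$$\rho_j\le e^{-a_j^2+O(a_j^3/\sqrt n)}\le e^{-2a_j^2/3}.\tag{16}$$

Call cell $(H,j)$ *low* if $a_j^2\le2\lambda$, and let $N-1=O(\sqrt\lambda)$ be the number of low cells. Write the argument of $\varphi$ in (12) as an average of $N$ terms. There is one term $1+N\rho_j(L_j-1)$ for each low cell, and one analogous term for all other cells together. By (16), $N$ times the total alarm probability is at most one. Convexity therefore gives
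$$d_{n,H}\le\frac1N\sum_{j\text{ low}}\mathbb E\,\varphi\big(1+N\rho_j(L_j-1)\big)+\sum_{\text{other }j}\rho_j\,\mathbb E\,\varphi(L_j).\tag{17}$$

Consider the second sum. Cells outside $\mathcal T_H$ contribute $O(n)e^{-\Omega(n)}$. Cells inside have $\mathbb E\varphi(L_j)\le2c_j^2$, and the $a_j$ form an arithmetic progression with constant step. By (16), they contribute $O(\lambda e^{-4\lambda/3})$. Hence the second sum is $o(e^{-\lambda})$.

For a low cell, $\sqrt{t_j}\log n=O((n\lambda)^{1/4}\log n)=o(m_n)$. Thus
$$\sqrt2\sigma a_j-Kc_j\ge\kappa\sqrt\lambda+\frac{m_n}{2\sqrt n},$$
and Lemma 1 gives
$$h(a_j,c_j)\ge\lambda+\kappa^{-1}m_n\sqrt{\lambda/n}.\tag{18}$$
Let $\zeta$ be the larger of $1+1/\lambda$ and a maximizer in $h(a_j,c_j)$. This choice loses $O(1)$, because $a_j^2$ and $c_j^2$ are $O(\lambda)$.

For $t\ge-1$ we have $\varphi(1+t)\le|t|^\zeta/(\zeta-1)$. This follows from $\varphi(1+t)\le t^2$ when $t\le0$, and from $\varphi(1+t)\le t\log(1+t)$ when $t\ge0$. A Taylor expansion in $p_j$ also gives
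$$\mathbb E|L_j-1|^\zeta\le2\,\mathbb EL_j^\zeta\le2e^{\zeta(\zeta-1)c_j^2+O(np_j^3)},$$
where $np_j^3=O(\lambda^{3/2}/\sqrt n)$. With (16) and (18), the first sum in (17) is therefore at most
$$\exp\big(-\lambda-\kappa^{-1}m_n\sqrt{\lambda/n}+O(e_n)\big).$$
By (14) this is $o(e^{-\lambda})$. Hence $d_{n,H}<\delta_n$. ∎

### D. Achievability of Theorem 3

*Part 2.* The sensor is silent if, for some $H\in\mathcal C$, we have $U^n\in\mathcal T_H$ and $\Delta_H\le\sigma_H\sqrt{n\lambda}+m_n$. Otherwise it sends a pulse. By Bernstein's inequality and (14), the alarm probability under each $H\in\mathcal C$ is $o(e^{-\lambda/2})$. Hence $d_{n,H}=o(e^{-\lambda}/n)=o(\delta_n)$. Choose $\mathcal D$ as in Section IV-C and take $e^{-\gamma_0k}<\eta/2$. Then (9)–(11) give both lower bounds.

*Part 1.* We implement a quantized version of the test in [9]. Divide $[-M\sqrt n,M\sqrt n]$ into intervals of length $\eta\sqrt n$, and add the two unbounded intervals. The cell of $U^n$ is the interval containing $\Delta_0$. Let $\Theta_j\le\infty$ be the right endpoint of interval $j$.

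Every cell has its own pulse, and there is no silent cell. The warden thus always sees the output of a pulse, and (13) gives $d_{n,H}=O(1/n)<\delta_n$ for both $H$.

The decision center accepts exactly when $\Theta_j+\bar\Delta_0\le b$ for all $j$ with $\imath_j<\infty$. The true cell always has $\imath_j<\infty$, so (9) gives $\beta_n\le e^{-nE_1+b}$. Any other cell has $\imath_j<\infty$ with probability at most $e^{-\gamma_0k/2}$. Choosing first $M$ and then $k$ large, we obtain
$$\alpha_n\le\eta+{\Pr}_0[\Delta_0+\bar\Delta_0>b-\eta\sqrt n].$$
The choice $b=\eta\sqrt n-\hat\sigma\sqrt n\,\Phi^{-1}(\epsilon-2\eta)$ and the central limit theorem complete the proof. ∎

## V. Proof of Converse Results

### A. Common Definitions and Lemmas

We use two standard facts. First, let $\Gamma$ be a product law, and let $\xi$ be a sum of $N$ functions of distinct coordinates, each bounded in absolute value by $b$. The variational formula for divergence and Hoeffding's lemma give, for every law $P$,
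$$\mathbb E_P\,\xi\le\mathbb E_\Gamma\,\xi+b\sqrt{2N\,D(P\|\Gamma)}.\tag{19}$$

Second, let $\xi$ be a sum of independent centered variables bounded by $b$, with total variance $\varsigma^2$. Feller's form of Cramér's theorem [17] provides constants $c_b,C_b>0$ such that, for $1\le r\le c_b\varsigma$,
$$\big|\log\Pr[\xi\ge r\varsigma]+r^2/2\big|\le C_b\,(1+\log r+r^3/\varsigma).\tag{20}$$

**Lemma 2.** *There is a constant $M$, depending only on the channel, such that every scheme satisfies*
$$\mathbb E_H[w_{\rm H}(X^n)]\le M\sqrt{n\,d_{n,H}},\tag{21}$$
$${\Pr}_H[Z^n\in\mathcal B]\le d_{n,H}+2\,\Gamma_{Z|0}^{\otimes n}(\mathcal B)\quad\text{for all }\mathcal B\subseteq\mathcal Z^n.\tag{22}$$
*If $d_{n,H}\le e^{-\lambda}$ with $\lambda\ge1$, then also ${\Pr}_H[w_{\rm H}(X^n)>M\sqrt{n\lambda}]\le6e^{-\lambda}$.*

*Proof:* By (1) and hyperplane separation, some function $\xi_0$ on $\mathcal Z$ has mean zero under input $0$ and mean at least one under every other input. Take $M=3\max|\xi_0|$. Applying (19) to $\sum_i\xi_0(Z_i)$ gives (21). The variational formula applied to the indicator of $\mathcal B$ gives (22).

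Now let $\mathcal B=\{\sum_i\xi_0(z_i)\ge M\sqrt{n\lambda}/2\}$. By Hoeffding's inequality, $\mathcal B$ has probability at most $e^{-\lambda}$ under silence, and at least $1/2$ under every input of weight above $M\sqrt{n\lambda}$. The last claim follows from (22). ∎

**Lemma 3.** *For every positive pmf $F$ on $\mathcal U\times\mathcal V$ there is a constant $C_F$ with the following property. For every $n$, any pmfs $\nu_1$ on $\mathcal U^n$ and $\nu_2$ on $\mathcal V^n$ have a coupling $\Pi$ with*
$$D(\Pi\|F^{\otimes n})\le C_F\big[D(\nu_1\|F_U^{\otimes n})+D(\nu_2\|F_V^{\otimes n})\big].$$

The proof is in Appendix B.

The next lemma turns a bound on the alarm strength into a bound on $\beta_n$. We write $\Pr_\pi$ for the law under which $U^n\sim\pi^{\otimes n}$ is independent of the key.

**Lemma 4.** *Consider schemes with $\varlimsup\alpha_n\le\epsilon$ and $d_{n,0}\to0$. Let $\pi$ be positive. Suppose that real numbers $\Theta_n$, $t_n\ge0$ and $\Lambda_n\ge0$ satisfy*
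$${\Pr}_\pi[\Delta_\pi\ge\Theta_n]\ge e^{-\Lambda_n},\qquad{\Pr}_\pi[\ell(X^n)>t_n]=o(e^{-\Lambda_n}).$$
*Then, for every fixed $0<\eta<(1-\epsilon)/2$,*
$$-\log\beta_n\le nG(\pi)-\Theta_n+t_n+\bar\sigma_\pi\sqrt n\,\Phi^{-1}(\epsilon+2\eta)+C_{F_\pi}\Lambda_n+O(\sqrt{t_n})+o(\sqrt n).$$

*Proof:* We omit the superscript $n$ on sequences. Let
$$\mathcal A_s=\{u:\Delta_\pi(u)\ge\Theta_n,\ \ell(f^{(n)}(u,s))\le t_n\},$$
and call $s$ *good* if $\pi^{\otimes n}(\mathcal A_s)\ge e^{-\Lambda_n}/2$. By Markov's inequality, $S$ is good with probability tending to one.

Run the scheme under $\mathcal H=0$, and denote the sensor's observation and input by $U'$ and $X'$. By the central limit theorem, the event
$$\big\{\hat{\mathcal H}=0,\ \ S\text{ good},\ \ -\bar\Delta_\pi\le\bar\sigma_\pi\sqrt n\,\Phi^{-1}(\epsilon+2\eta)\big\}$$
has probability at least $\eta$. Let $\nu$ be the law of $(S,V,U',Y)$ conditioned on this event. Its divergence from the unconditioned law is at most $\log(1/\eta)$. This bounds the sum of the four chain-rule terms, taken in the order $S,V,U',Y$. By (21), we also have $\mathbb E_\nu w_{\rm H}(X')=o(\sqrt n)$.

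For each $s$ in the support of $\nu_S$, apply Lemma 3 with $F=F_\pi$ to couple $\pi^{\otimes n}(\cdot|\mathcal A_s)$ and $\nu_{V|S=s}$. The resulting couplings satisfy
$$\mathbb E_\nu D(\Pi_S\|F_\pi^{\otimes n})\le C_{F_\pi}\big(\Lambda_n+\log(2/\eta)\big).\tag{23}$$
Extend $\nu$ by drawing $U$ from $\Pi_S(\cdot|V)$, conditionally independently of $(U',Y)$. Put $X=f^{(n)}(U,S)$.

Let $\mathsf Q$ be the law of $(U,V,S,Y)$ under $\mathcal H=1$, extended by drawing $U'$ from $P_{U|V}^{\otimes n}(\cdot|V)$. Under $\nu$ the decision is always $0$. Data processing and the chain rule thus give
$$-\log\beta_n\le D(\nu\|\mathsf Q)\le\log\frac1\eta+\mathbb E_\nu D(\Pi_S\|F_\pi^{\otimes n})+\mathbb E_\nu[nG(\pi)-\Delta_\pi(U)-\bar\Delta_\pi(V)]+\mathbb E_\nu\,\xi,\tag{24}$$
where $\xi=\sum_i\log\big(\Gamma_{Y|X_i'}(Y_i)/\Gamma_{Y|X_i}(Y_i)\big)$.

It remains to bound $\mathbb E_\nu\xi$. Condition on $(S,V,U',U)$. Since $\ell(X)\le t_n$, every $\Gamma_{Y|X_i}$ is positive, so the summands are bounded on the support of $\Gamma_{Y|X}^{\otimes n}(\cdot|X')$. A summand vanishes if $X_i'=0$ and $\ell(X_i)=0$, which leaves at most $w_{\rm H}(X')+O(t_n)$ summands. Under $\Gamma_{Y|X}^{\otimes n}(\cdot|X')$ their total mean is at most $t_n+O(w_{\rm H}(X'))$.

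The conditional law of $Y$ under $\nu$ has average divergence at most $\log(1/\eta)$ from that product law. By (19) and the Cauchy–Schwarz inequality,
$$\mathbb E_\nu\xi\le t_n+O(\sqrt{t_n})+o(\sqrt n).$$
Insert this bound, (23), and the bounds on the two deficits into (24). ∎

### B. Converse to Theorem 1

Fix a positive $\pi$, put $r_H=D(\pi\|R_H)$, and let $\eta>0$. By the law of large numbers for the log-likelihood ratio, events $\mathcal E_n$ determined by $(U^n,S)$ satisfy
$${\Pr}_H[\mathcal E_n]\le e^{-n(r_H+\eta)+o(n)}\quad\Longrightarrow\quad{\Pr}_\pi[\mathcal E_n]\to0.\tag{25}$$
We shall apply Lemma 4 with $\Theta_n=0$ and $\Lambda_n=\log3$, which the central limit theorem permits.

*Partially-connected channels.* Suppose that $2r_H<\tau_H$. By (21), ${\Pr}_H[X^n\ne0^n]\le e^{-n\tau_H/2+o(n)}$. By (25), Lemma 4 applies with $t_n=0$ and gives $\theta^*\le G(\pi)$. Positive pmfs are dense in the relatively open set in (4), which proves the converse.

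*Fully-connected channels.* Fix $H$ with $\tau_H>0$, and let $\rho={\Pr}_H[X^n\ne0^n]$. Suppose that a type $\psi$ other than the all-zero type has input probability at least $e^{-n(r_H+\eta)}$. For a conditional type $W$, consider the output type class of $\psi W$. Let $\mathsf q$ be its probability under silence and $\mathsf p$ the mass it receives from inputs of type $\psi$. Then
$$\mathsf q\le e^{-nD(\psi W\|\Gamma_{Z|0})},\qquad \mathsf p\ge n^{-O(1)}e^{-n[r_H+\eta+D(W\|\Gamma_{Z|X}|\psi)]},$$
and the class has total probability at least $(1-\rho)\mathsf q+\mathsf p$.

If $\mathsf p\ge2\rho\mathsf q$, that probability is at least $\mathsf q+\mathsf p/2$. The binary divergence satisfies $D_{\rm b}(t\|\mathsf q)\ge(t-\mathsf q)^2/(2t)$ for $t\ge\mathsf q$, so $d_{n,H}\ge\frac1{12}\min\{\mathsf p,\mathsf p^2/\mathsf q\}$. If $\mathsf p<2\rho\mathsf q$, then (21) gives $\mathsf p^2/\mathsf q\le4\rho^2\le4M^2nd_{n,H}$. In either case,
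$$\min\{\mathsf p,\mathsf p^2/\mathsf q\}\le O(n)\,d_{n,H}.$$
Approximating the minimizer in (2) by conditional types, we conclude that
$$J(r_H+\eta,\psi)\ge\tau_H-\eta\tag{26}$$
for large $n$, uniformly in $\psi$. If $\tau_H=0$, inequality (26) holds for every $\psi$.

There are polynomially many input types. By (25), with $\Pr_\pi$-probability tending to one, either $X^n=0^n$ or its type satisfies (26) for both $H$. Let $\ell^*_\eta$ be the largest strength of a pmf satisfying both inequalities, with $\max\emptyset=0$. Lemma 4 with $t_n=n\ell^*_\eta$ gives $\theta^*\le G(\pi)+\ell^*_\eta$.

By compactness and the continuity of $J$, we have $\ell_\eta^*\to\ell^*(\pi)$ as $\eta\downarrow0$. For the same reason $\ell^*$ is upper semicontinuous, so the bound extends from positive $\pi$ to all $\pi$. ∎

### C. Converses to Theorem 2 and Theorem 3, Part 2

On a fully-connected channel, Lemma 4 with $\pi=T_U$, $\Theta_n=\Lambda_n=0$ and $t_n=n\ell_{\max}$ gives $-\log\beta_n\le nE_2+O(\sqrt n)$. It therefore suffices to prove the upper bound in (7) for every $H\in\mathcal C$, dominant or not. Fix $H$ and write $\sigma=\sigma_H$.

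Assume first that $\sigma>0$. Suppose that, for some $0<a\le1$ and some $t_n=O(\sqrt{n\lambda})$,
$${\Pr}_H[\ell(X^n)>t_n]\le e^{-a^2\lambda+O(e_n)}.\tag{27}$$
Put $\Theta_n=\sqrt2\sigma a\sqrt{n\lambda}-m_n$. By (20),
$$\log{\Pr}_H[\Delta_H\ge\Theta_n]=-a^2\lambda+(1+o(1))\frac{\sqrt2a}{\sigma}\,m_n\sqrt{\lambda/n}+O(e_n).$$
By (14), Lemma 4 applies with $\pi=R_H$ and some $\Lambda_n\le\lambda$. Since $\sqrt{t_n}=o(\sqrt n)$, we obtain
$$-\log\beta_n\le nG_H-\sqrt2\sigma a\sqrt{n\lambda}+t_n+\eta\sqrt n+\bar\sigma_H\sqrt n\,\Phi^{-1}(\epsilon+2\eta)+o(\sqrt n)+O(\lambda).\tag{28}$$
The constant in $O(\lambda)$ does not depend on $\eta$. We now verify (27) for two choices of $(a,t_n)$.

*1) The branch $\sigma$:* Take $a=1/\sqrt2$. On a fully-connected channel, take $t_n=\eta\sqrt n$. On a partially-connected channel, take $t_n=0$. With the respective definitions of $\lambda$, Markov's inequality and (21) give ${\Pr}_H[\ell(X^n)>t_n]=O(e^{-\lambda/2})$. Letting $\eta\downarrow0$ in (28) gives the bound with coefficient $\sigma$.

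If $\sigma=0$, then $\kappa_H=0$, and the same $t_n$ can be used directly in Lemma 4 with $\Theta_n=\Lambda_n=0$. This completes the proof of Theorem 3, part 2.

*2) The branch $\sqrt{2\sigma^2+K^2}-K$:* Let $\xi^*$ be the function $\psi^*\Gamma_{Z|X}/\Gamma_{Z|0}-1$, scaled to unit variance under $\Gamma_{Z|0}$. Its mean under $\Gamma_{Z|0}$ is zero. By (5), the function
$$\psi\mapsto K\Big\|\sum_{x\ne0}\psi(x)\big(\Gamma_{Z|x}/\Gamma_{Z|0}-1\big)\Big\|_{L^2(\Gamma_{Z|0})}-\sqrt2\,\ell(\psi)$$
is nonnegative for nonnegative weights $\psi$ and vanishes at $\psi^*$. Its partial derivatives at $\psi^*$ are thus nonnegative, which means that
$$\mathbb E[\xi^*(Z)|X=x]\ge\sqrt2\,\ell(x)/K\quad\text{for all }x.\tag{29}$$

Take
$$a=\frac{\sqrt2\sigma}{\sqrt{2\sigma^2+K^2}},\qquad c=1-\frac K{\sqrt{2\sigma^2+K^2}},\qquad t_n=Kc\sqrt{n\lambda},$$
so that $a^2+(1-c)^2=1$. Let $\mathcal B=\{\sum_i\xi^*(z_i)\ge\sqrt{2n\lambda}\}$. By (20) and (22),
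$${\Pr}_H[Z^n\in\mathcal B]\le e^{-\lambda+O(e_n)}.\tag{30}$$

Consider an input with $\ell(x^n)>t_n$ and $w_{\rm H}(x^n)\le M\sqrt{n\lambda}$. By (29), the statistic has mean at least $c\sqrt{2n\lambda}$. Its variance is $n+O(\sqrt{n\lambda})$. By (20), this input leads to $\mathcal B$ with probability at least $e^{-(1-c)^2\lambda-O(e_n)}$.

By (30), such inputs have total probability at most $e^{-a^2\lambda+O(e_n)}$. Heavier inputs have probability at most $6e^{-\lambda}$ by Lemma 2. This proves (27). Since $\sqrt2\sigma a-Kc=\sqrt{2\sigma^2+K^2}-K$, letting $\eta\downarrow0$ in (28) completes the proof of Theorem 2. ∎

### D. Converse to Theorem 3, Part 1

We again omit superscripts, and write $\Omega=(S,Y)$. Under $\mathcal H=0$, the event
$$\big\{\hat{\mathcal H}=0,\ \ -\Delta_0-\bar\Delta_0\le\hat\sigma\sqrt n\,\Phi^{-1}(\epsilon+2\eta)\big\}$$
has probability at least $\eta$. Let $\nu$ be the law of $(U,V,\Omega)$ conditioned on it. Since $\Gamma_{Y|0}$ is positive, (21) gives
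$$\mathbb E_\nu D(\nu_{UV|\Omega}\|P_{UV}^{\otimes n})\le D\big(\nu\,\big\|\,P_{UV}^{\otimes n}\times P_S\times\Gamma_{Y|0}^{\otimes n}\big)\le\log\frac1\eta+O\big(\mathbb E_\nu w_{\rm H}(X)\big)=o(\sqrt n).$$

For each value of $\Omega$, replace $\nu_{UV|\Omega}$ by the coupling $\Pi_\Omega$ of its marginals that Lemma 3 provides for $F_0$. Since $F_0$ and $P_{UV}$ have the same marginals, $\mathbb E_\nu D(\Pi_\Omega\|F_0^{\otimes n})=o(\sqrt n)$.

The replacement preserves the laws of $(U,\Omega)$ and $(V,\Omega)$. So the decision is still always $0$, and the mean of $\Delta_0+\bar\Delta_0$ is unchanged. The law under $\mathcal H=1$ is $Q_{UV}^{\otimes n}P_{\Omega|U}$, and data processing gives
$$-\log\beta_n\le nE_1+\hat\sigma\sqrt n\,\Phi^{-1}(\epsilon+2\eta)+o(\sqrt n)+\mathbb E_\nu\log\frac{\nu(\Omega)}{P_{\Omega|U}(\Omega|U)}.$$
The last term equals $D(\nu_{\Omega|U}\|P_{\Omega|U}|\nu_U)-I_\nu(U;\Omega)$, which is at most $\log(1/\eta)$. Letting $\eta\downarrow0$ proves (8). ∎

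## VI. Conclusion

With an unrestricted key and under the assumptions of Section II, we determined the Stein-exponent at every exponential covertness level. For subexponentially vanishing levels we obtained expansions with explicit constants. On fully-connected channels they are attained by graded alarms. On partially-connected channels with $E_3<E_1$ and covertness under both hypotheses, the exponent drops from $E_1$ to $E_3$ as $n\delta_n$ passes from infinity to zero.

The results do not cover the window $\delta_n\asymp1/n$ for partially-connected channels, and the $\sqrt n$ term in (7) is informative only when $\lambda=o(\sqrt n)$. Our graded alarms use long keys, and the trade-off under a key constraint is not determined here.

## Appendix A: Proof of Lemma 1

Drop the index $H$, and write $\Psi(a,c)=\sqrt2\sigma a-Kc$. Since $h\ge a^2$, the claim is trivial if $h=0$. By homogeneity we may assume $h=1$, and we must show $\Psi\le\kappa$. On the disk $a^2+(1-c)^2\le1$, the Cauchy–Schwarz inequality gives
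$$\Psi=\sqrt2\sigma a+K(1-c)-K\le\sqrt{2\sigma^2+K^2}-K\le\kappa.$$
There are three cases.

- If $a\le c$, then $a\le1$. The point $(a,a)$ lies in the disk, and $\Psi(a,c)\le\Psi(a,a)$.
- If $c^2<a^2<3c^2$, choose $\zeta=(a^2+c^2)/(2c^2)$. This gives $(a^2+c^2)^2\le4c^2$, so $(a,c)$ lies in the disk.
- If $a^2\ge3c^2$, choose $\zeta=2$. This gives $a^2\le\frac12+c^2$, and hence $c\le\frac12$. The function $c\mapsto\Psi\big(\sqrt{1/2+c^2},c\big)$ is convex. It equals $\sigma$ at $c=0$, and its argument lies in the disk at $c=\frac12$.

In each case $\Psi\le\kappa$. ∎

## Appendix B: Proof of Lemma 3

First let $n=1$, and let $D_0$ be the sum of the two marginal divergences. The signed measure
$$\Pi=F+(\nu_1-F_U)\times F_V+F_U\times(\nu_2-F_V)$$
has the required marginals. By Pinsker's inequality, $\|\Pi-F\|_1^2=O(D_0)$. So for $D_0$ below a positive constant, $\Pi$ is a pmf and $D(\Pi\|F)\le\chi^2(\Pi\|F)=O(D_0)$. For larger $D_0$ any coupling works, since its divergence from $F$ is at most $-\log\min F$.

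For general $n$, generate the pairs successively. Given the past, couple $\nu_1(\cdot|u^{i-1})$ and $\nu_2(\cdot|v^{i-1})$ as above. The resulting law has marginals $\nu_1$ and $\nu_2$. Applying the chain rule to all three divergences gives the claim with the same constant. ∎
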